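# EXACT ASYMPTOTICS OF THE $L_r$ ERROR IN HÖLDER REGRESSION TYPE PROBLEMS WITH A LOCAL LIMIT

Claude

*Autonomous unpublished manuscript*

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d., with a conditional density $f(y|x,\theta(x))$ of known form and $\theta$ in a bounded Hölder ball of order $q>0$ on $[0,1]^d$. Assume that the squared Hellinger distance between parameter values $s$ and $t$ has exact order $|s-t|^K$, $0<K\le2$, and let $1\le r<\infty$. Two such problems whose Hellinger transforms agree locally are shown to have the same attainable $L_r$ risk functions, at the scale of the minimax rate and up to an arbitrarily small relative increase of the sample size. If the local transforms have a uniform limit, the minimax risk is $(C^*+o(1))n^{-q/(Kq+d)}$. The constant $C^*$ is given by a variational formula and is a sharp threshold for the loss in probability.

*AMS 2020 subject classifications.* Primary 62G08, 62C20; secondary 62B15.

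*Key words and phrases.* Regression type problem, exact minimax constant, nonregular family, Hellinger transform, Kullback information.

**1. Introduction.** In a regression type problem the response at the point $x$ has density $f(y|x,\theta(x))$, where $\theta(x)$ need not be a mean. Let $\theta$ be $q$-smooth on $[0,1]^d$. Yatracos (1988) proved that if the Kullback information between the values $s$ and $t$ is $O(|s-t|^K)$, the $L_r$ minimax risk is at least a multiple of $n^{-\gamma}$, where
$$\gamma=q/(Kq+d).$$
For $K=2$ this is the rate of Ibragimov and Khas'minskii (1980) and Stone (1982). Yatracos concluded that the local information governs the error and that the meaning of the parameter plays no part. All these bounds contain unspecified constants. We ask whether his conclusion holds for the risk itself, and whether the upper and lower constants meet.

We answer both questions for i.i.d. designs, known families, bounded Hölder balls and $1\le r<\infty$, assuming that the squared Hellinger distance has exact order $|s-t|^K$.

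Theorem 1 concerns two problems whose Hellinger transforms agree locally. Every estimator in one can be matched in the other with $(1+\varepsilon)n$ observations, for all $\theta$ at once, with an excess of at most $\varepsilon n^{-r\gamma}$ in $E_\theta\|\hat\theta-\theta\|_r^r$. When the Kullback and Hellinger quantities agree to first order, it suffices to compare Kullback informations (Proposition 2). In general it does not (Example 4).

Theorem 2 assumes that the local transforms converge uniformly. Then $n^\gamma$ times the minimax risk has a limit $C^*$. The minimax probability of an error exceeding $Cn^{-\gamma}$ tends to 1 for $C<C^*$ and to 0 for $C>C^*$. Regular families, jumps, cusps and poles are covered, for every $q>0$ and every $d$. The formula for $C^*$ is variational; we obtain no closed form.

Exact constants are known for ellipsoids under $L_2$ loss [Pinsker (1980); Efromovich (1996) for regular regression type problems]. With normal errors they are also known for Hölder balls under uniform loss [Korostelev (1993), Donoho (1994)] and for bodies defined by wavelet coefficients [Donoho and Johnstone (1998)]. Young (2026) obtains the pointwise constant for $q\le2$ as $d\to\infty$. We know of no published limit for a Hölder ball under $L_r$ loss, even with normal errors.

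Risks can also be transferred by asymptotic equivalence. For $d=1$ this is available when $q>1/2$ in regular problems [Brown and Low (1996), Nussbaum (1996), Grama and Nussbaum (2002)], and when $q>2$ for errors with jumps at their endpoints [Meister and Reiß (2013)]. It fails at $q=1/2$ [Brown and Zhang (1998)]. Theorem 1 asserts less than equivalence, but has no smoothness threshold.

For the proof we divide the domain into $M\asymp n^{d/(Kq+d)}$ cells. Two locally similar problems can be coupled on most cells, though not on all. The remaining cells might carry the key to the whole function. We show that they cannot: side information amounting to $o(M)$ is worth no more than $\varepsilon n$ further observations (Lemma 4). The same fact lets us cut a least favorable prior at the boundary of a cube and repeat it, which gives the limit.

The chain rule step in Lemma 4 is related to the pinning argument of Montanari (2008) and its use by El Alaoui and Montanari (2021). There a few true parameter values are revealed, whereas here only ordinary observations are available. The principle that a regular channel acts only through its Fisher information appears, for low rank matrices, in Lesieur, Krzakala and Zdeborová (2015).

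**2. Notation. Assumptions. The comparison theorem.** Write $q=p+\alpha$ with $p\ge0$ an integer and $0<\alpha\le1$, and let
$$[\theta]=\max_{|\beta|=p}\ \sup_{x\ne x'}\frac{|\partial^\beta\theta(x)-\partial^\beta\theta(x')|}{|x-x'|^\alpha}.$$
We call these ratios the Hölder quotients of $\theta$. Fix $L>0$ and a nondegenerate compact interval $\mathcal T$. Let $\Theta$ be the set of $\mathcal T$-valued $\theta\in C^p([0,1]^d)$ with $[\theta]\le L$. It is compact in $C^p$.

Estimators may be randomized, and may be taken $\mathcal T$-valued. All priors have finite support, and all cubes have sides parallel to the axes. $H$ denotes entropy and $I$ mutual information.

DEFINITION. A *model* is a measurable function $f(x,y,t)\ge0$ on $[0,1]^d\times\mathcal Y\times\mathcal T$ with $\int f\,d\mu$ bounded. Here $\mathcal Y$ is a Polish space with a $\sigma$-finite measure $\mu$. We put $f_\theta(x,y)=f(x,y,\theta(x))$.

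A regression type problem with design density $g$ is the model $g(x)f(y|x,t)$. Density estimation is the model $f=t$, with $\mathcal Y$ a single point. We assume throughout that, for some $0<K\le2$, some $c_0,C_0>0$ and all $x,s,t$,
$$c_0|s-t|^K\le h^2(x;s,t):=\int\Big(\sqrt{f(x,y,s)}-\sqrt{f(x,y,t)}\Big)^2\mu(dy)\le C_0|s-t|^K.\tag{A}$$

DEFINITION. Let $z_1,\dots,z_k$ be positive with sum 1. The *Hellinger transform* of densities $p_1,\dots,p_k$ is $\int\prod p_i^{z_i}$. For a model, put
$$G_z(x;t_1,\dots,t_k)=\int\Big[\sum z_if(x,y,t_i)-\prod f(x,y,t_i)^{z_i}\Big]\mu(dy)\ge0.$$
Two models are *locally equivalent* if, for each $k$ and $z$, their functions $G_z$ differ by $o(\eta^K)$ as $\eta\downarrow0$, uniformly over $x$ and over $t_1,\dots,t_k$ with $\max|t_i-t_l|\le\eta$.

The deficiency of one experiment relative to another is the smallest total variation error, uniform in the parameter, with which a Markov kernel turns the first into the second. Le Cam's distance is the larger of the two deficiencies.

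LE CAM'S THEOREM [Le Cam (1986), Torgersen (1991)]. *Up to equivalence, the experiments with $k$ parameter values form a compact metric space under Le Cam's distance. Convergence is equivalent to pointwise convergence of the Hellinger transforms of all subfamilies. For a fixed prior, Bayes risks for bounded losses and the mutual information are continuous on this space.*

A *Poisson sample of size $m$* is a Poisson process with intensity $mf_\theta$. Its parts over disjoint sets of $x$ are independent, and it can be split at random into independent samples of smaller sizes. Its part over a set $C$ has Hellinger transform
$$\exp\Big(-m\int_CG_z(x;\theta_1(x),\dots,\theta_k(x))\,dx\Big).\tag1$$
If $f_\theta$ is a probability density, a Poisson sample of size $(1+\varepsilon)n$ yields an ordinary sample of size $n$, except with exponentially small probability. The same holds with the two kinds of sample interchanged.

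Let $\delta=n^{-\gamma}$. Given a cube $Q\subset[0,1]^d$ of side $s$, divide it into $M=\lceil sn^{1/(Kq+d)}\rceil^d$ equal cubes $C_j$, called cells. Then $n|C_j|\delta^K$ is at most 1 and tends to 1. Define
$$\|\theta\|_j=\delta^{-1}\sup_{C_j}|\theta|,\qquad \ell_j(T,\theta)=\frac1{|C_j|}\int_{C_j}\Big|\frac{T-\theta}\delta\Big|^r,$$
$$h_j^2(\theta,\theta')=n\int_{C_j}h^2(x;\theta(x),\theta'(x))\,dx.$$
Below, $n$ is large, depending on $Q$, but no constant depends on $Q$, $n$ or $j$.

After $C_j$ is rescaled to the unit cube, $\theta/\delta$ is a polynomial of degree at most $p$ plus a member of a fixed compact set of continuous functions. Consequently:

(2) A subset of $\Theta$ of $\|\cdot\|_j$-diameter at most $B$ splits into at most $C(\rho)(1+B)^C$ sets of diameter at most $\rho$.

For polynomials $u$ of degree at most $p$ on the unit cube, $\int|u|^K\ge c\sup|u|^K$. Together with (A) this gives
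$$c\|\theta-\theta'\|_j^K-C\le h_j^2(\theta,\theta')\le C\|\theta-\theta'\|_j^K.\tag3$$

We use the function $\psi=(\sqrt{f_1}-\sqrt{f_0})/(\sqrt{f_1}+\sqrt{f_0})$ of Baraud and Birgé (2018), with $0/0=0$. For nonnegative integrable $f_0,f_1,f$, let $h=\|\sqrt{f_1}-\sqrt{f_0}\|_2$ and $e_i=\|\sqrt f-\sqrt{f_i}\|_2$. Since $|\psi|\le1$ and $|\psi|\sqrt{f_i}\le|\sqrt{f_1}-\sqrt{f_0}|$, we have for $i=0,1$
$$\int\psi(f_1-f_0)=h^2,\qquad\Big|\int\psi(f-f_i)\Big|\le e_i^2+2he_i,\qquad\int\psi^2f\le(h+e_i)^2.\tag4$$

The first lemma is the usual construction of an estimator from tests [Birgé (1983)].

LEMMA 1. *From the part over $C_j$ of a Poisson sample of size $\varepsilon n$ one can compute $\tilde\theta_j\in\Theta$, taking finitely many values, such that $R_j=\|\tilde\theta_j-\theta\|_j$ satisfies $E_\theta\exp(cR_j^K)\le C$ for all $\theta\in\Theta$. The constants depend on $\varepsilon$.*

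PROOF. Take a maximal 1-separated subset of $\Theta$ for $\|\cdot\|_j$. For two of its points $\theta_0,\theta_1$, form $\psi$ from the corresponding intensities $f_0,f_1$ over $C_j$. Say that $\theta_1$ beats $\theta_0$ if
$$\xi=\sum\psi(X_i,Y_i)-\tfrac12\int\psi(f_0+f_1)\ge0.$$
Of any two points, at least one beats the other. If $e_0\le h/10$, then (4) and $e^u-1\le u+u^2$ for $|u|\le1$ give
$$\Pr(\xi\ge0)\le Ee^{\xi/10}\le\exp(-0.029h^2+0.0121h^2)\le e^{-h^2/60}.$$

Let $\tilde\theta_j$ minimize the largest distance to a point that beats it. Let $\theta_0$ be a net point within 1 of $\theta$. If $\|\tilde\theta_j-\theta_0\|_j\ge v$, then some point at distance at least $v$ from $\theta_0$ beats $\theta_0$. For large $v$, (2) and (3) bound the probability of this by
$$\sum_{k\ge v-1}C(1+k)^Ce^{-ck^K}\le C'e^{-c'v^K}.\qquad\square$$

LEMMA 2. *Let $N$ be the part over a cube $D$ of a Poisson sample of size $m$. If the support of the prior has diameter at most $u$ in the uniform norm on $D$, then $I(\theta;N)\le C_2m|D|u^K$, where $C_2$ depends only on $C_0$ and $K$.*

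PROOF. Comparison with the Poisson process of intensity $mEf_\theta$ gives
$$I(\theta;N)\le m\int_D\int E\big[f_\theta\log(f_\theta/Ef_\theta)\big]\,d\mu\,dx.$$
Fix $x$ and bisect repeatedly an interval of length $u$ containing the values of $\theta(x)$. Let $f^{(i)}$ be the conditional mean of $f_\theta(x,\cdot)$ given the subinterval at stage $i$. The inner expectation equals $\sum_iE[f^{(i+1)}\log(f^{(i+1)}/f^{(i)})]$.

A variable $F$ with two values $v,v'\ge0$ satisfies
$$E[F\log(F/EF)]\le\frac{\operatorname{Var}F}{EF}\le\frac{(v-v')^2}{v+v'}\le2(\sqrt v-\sqrt{v'})^2.$$
The last expression is jointly convex. By (A), the $\mu$-integral of the $i$th term is therefore at most $2C_0(2^{-i}u)^K$. Sum over $i$. □

For a prior $\pi$, put $\beta_j(\pi)=\inf_T\int\ell_j(T,\theta)\,\pi(d\theta)$, the infimum being over nonrandom functions. For an observation $V$, let $\mathcal R_j(V)$ be the mean of $\beta_j$ at the posterior given $V$. This is the Bayes risk in cell $j$.

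LEMMA 3. *Given $\varepsilon,\sigma,c,C_3>0$, there is $\kappa_0>0$ with the following property. Let $\tilde\theta\in\Theta$, and let $\exp(c\|\theta-\tilde\theta\|_j^K)$ have mean at most $C_3$ under each of the priors $\pi,\pi'$. Let $Z$ be the part over $C_j$ of a Poisson sample of size $\varepsilon n$. If the marginal laws of $Z$ under $\pi$ and $\pi'$ are within $\kappa_0$ in total variation, then $|\beta_j(\pi)-\beta_j(\pi')|\le\sigma$.*

PROOF. Both values of $\beta_j$ are bounded by a constant. By Minkowski's inequality it suffices to couple $\theta\sim\pi$ and $\theta'\sim\pi'$ so that $E\ell_j(\theta,\theta')$ is small. Choose $B$ so large that, under any coupling, the pairs not both in the ball $\|\cdot-\tilde\theta\|_j\le B$ contribute little to this mean.

Let $\theta_1,\dots,\theta_k$ be a $\rho$-net of the ball, with $\rho\le1$. By (2), $k$ may be taken to depend only on $B$ and $\rho$. Form $\psi_{il}$ from $f_{\theta_i},f_{\theta_l}$, and define $F(\theta)\in\mathbb R^{k^2}$ by
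$$F_{il}(\theta)=n\int_{C_j\times\mathcal Y}\psi_{il}\,(f_\theta-f_{\theta_i}).$$
By (3) and (4),
$$|F_{il}(\theta)|+n\int_{C_j\times\mathcal Y}\psi_{il}^2f_\theta\le C_B\big(1+\|\theta-\tilde\theta\|_j^K\big).\tag5$$

Let $\theta,\theta'$ be within $\rho$ of $\theta_i,\theta_l$, respectively. Then (4) shows that $F_{il}(\theta)$ and $F_{il}(\theta')-h_j^2(\theta_i,\theta_l)$ are at most $C_B\rho^{K/2}$ in absolute value. Hence, on the ball,
$$h_j^2(\theta,\theta')\le|F(\theta)-F(\theta')|_\infty+C_B\rho^{K/2}.$$
On the ball, $\ell_j(\theta,\theta')$ is small whenever $h_j(\theta,\theta')$ is, by (A) and $|\theta-\theta'|\le2B\delta$. Fix a small $\rho$. By Strassen's coupling theorem, it remains to show that the two laws of $F$ are close in the Prokhorov distance.

By (5), both laws belong to a fixed class of the form $\{E\exp(c'|F|)\le C'\}$. This class is weakly compact. The moments are continuous on it and determine its members. So it suffices that the moments up to some fixed order $m$ be close.

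Split $Z$ into $m$ independent samples of equal size. From each, form the statistics
$$\frac m\varepsilon\sum\psi_{il}(X,Y)-n\int_{C_j\times\mathcal Y}\psi_{il}f_{\theta_i},$$
which have means $F_{il}(\theta)$. Any monomial in $F(\theta)$ of degree at most $m$ is estimated without bias by a product of such statistics taken from distinct samples. By (5), this product has bounded second moment under both marginal laws. By the Cauchy–Schwarz inequality, its two means differ by $O(\kappa_0^{1/2})$. □

LEMMA 4. *For every $\varepsilon>0$ there is $\kappa>0$ with the following property. Let $\theta$ have a prior on $\Theta$, and let $U,V$ be random variables defined jointly with $\theta$. Suppose that $U$ includes the estimators $\tilde\theta_j$ of Lemma 1. Let $Z$ be a Poisson sample of size $\varepsilon n$ over $Q$, independent of $(U,V)$ given $\theta$. If $I(\theta;V|U)\le\kappa M$, then*
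$$\frac1M\sum_j\big[\mathcal R_j(U,Z)-\mathcal R_j(V)\big]_+\le\varepsilon.$$

PROOF. Let $Z_j$ be the part of $Z$ over $C_j$. Let $\pi_j$ be the posterior given $(U,Z_1,\dots,Z_{j-1})$, and $\pi_j'$ the posterior given these and $V$. Then
$$\mathcal R_j(U,Z)\le E\beta_j(\pi_j),\qquad\mathcal R_j(V)\ge E\beta_j(\pi_j').$$
The chain rule and the data processing inequality give
$$\sum_jI(V;Z_j\,|\,U,Z_1,\dots,Z_{j-1})=I(V;Z|U)\le I(V;\theta|U)\le\kappa M.$$
The $j$th term is the expected Kullback information of the marginal law of $Z_j$ under $\pi_j'$ relative to that under $\pi_j$. By Pinsker's inequality, their expected total variation distance, averaged over $j$, is at most $\sqrt\kappa$.

Apply Lemma 3 with center $\tilde\theta_j$, with $\sigma=\varepsilon/2$, and with the constant $c$ of Lemma 1. By Markov's inequality, its hypotheses fail with average probability at most $2C/C_3+\sqrt\kappa/\kappa_0$. Also $\beta_j(\pi_j)\le\int R_j^r\,d\pi_j$, which has bounded second moment. The average to be bounded is thus at most
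$$\varepsilon/2+C'\big(2C/C_3+\sqrt\kappa/\kappa_0\big)^{1/2}.$$
Choose $C_3$ large, which fixes $\kappa_0$, and then $\kappa$ small. □

PROPOSITION 1. *Given $\varepsilon,C_1>0$, there is $\tau>0$ such that the following holds for every $Q$. For each $n$, let $\theta$ have a prior with support $\Theta_n\subset\Theta$, and let $V=(V_1,\dots,V_M)$ have independent components given $\theta$. Let $N_j$ be the part over $C_j$ of a Poisson sample of size $n$, and let $\mathcal J_n$ be a set of at most $\tau M$ cells. Assume:*

(i) *For all $j$ and $\rho$, every prior on a subset of $\Theta_n$ of $\|\cdot\|_j$-diameter at most $\rho$ gives $I(\theta;V_j)\le C_1\rho^K$.*

(ii) *For all $k$ and $B$, the deficiency of $N_j$ relative to $V_j$ on $k$ points of $\Theta_n$ of $\|\cdot\|_j$-diameter at most $B$ tends to 0, uniformly in the points and in $j\notin\mathcal J_n$.*

*Then, for large $n$, the Bayes risk for the loss $M^{-1}\sum\ell_j$ from a Poisson sample of size $(1+2\varepsilon)n$ over $Q$ is at most*
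$$\frac1M\sum_{j\notin\mathcal J_n}\mathcal R_j(V)+2\varepsilon.$$

PROOF. Parameters at distance $\rho$ give laws within $C\rho^{K/2}$ in total variation. For $N_j$ this follows from (3). For $V_j$ it follows from (i) with two points and Pinsker's inequality. By (2), therefore, (ii) extends from $k$ points to arbitrary subsets of $\Theta_n$ of diameter at most $B$.

Split the sample into independent parts of sizes $\varepsilon n$, $n$ and $\varepsilon n$. The first gives $\tilde\theta=(\tilde\theta_j)$, the second is $N=(N_j)$, and the third is $Z$. Let $U$ consist of $\tilde\theta$, $N$ and an independent uniform variable for each cell. We will couple $V$ with $U$ so that Lemma 4 applies.

For an integer $B$, put $\Gamma_j=\max(B,\lceil R_j\rceil)$ and $\Lambda=(\tilde\theta,\Gamma)$. The variable $\Lambda$ takes finitely many values. Given $\Lambda$, the support of $\theta$ has $\|\cdot\|_j$-diameter at most $2\Gamma_j$. Call $j$ *good* if $\Gamma_j=B$ and $j\notin\mathcal J_n$. Throughout, $V$ is independent of $\Lambda$ given $\theta$.

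*Reduction of $V_j$ to a finite statistic.* For good $j$, split the conditional support into at most $k=k(B,\rho)$ sets of diameter at most $\rho$. Let $\iota_j$ be the index of the set containing $\theta$. Partition the simplex of laws of $\iota_j$ into $k'=k'(B,\rho)$ convex pieces, on each of which the entropy varies by at most $\rho^K$. Let $W_j$ be the piece containing the posterior of $\iota_j$ given $(\Lambda,V_j)$. Conditionally on the value of $\Lambda$,
$$I(\theta;V_j|W_j)\le I(\iota_j;V_j|W_j)+I(\theta;V_j|\iota_j)\le(1+C_1)\rho^K.\tag6$$
For the other $j$, let $W_j$ be constant. The left side of (6) is then at most $C_1(2\Gamma_j)^K$.

*The coupling.* For good $j$, the extension of (ii) provides a function $W_j'$ of $\Lambda$, $N_j$ and the $j$th uniform variable. Its law given $(\theta,\Lambda)$ is uniformly within $o(1)$ of that of $W_j$. Given $(\theta,\Lambda)$, and independently over $j$, couple $W_j$ maximally with $W_j'$. Then draw each $V_j$ from its law given $(\theta,\Lambda,W_j)$.

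This preserves the laws of $(\theta,U)$ and of $(\theta,\Lambda,V)$. Fano's inequality gives $H(W|\Gamma,U)=o(M)$.

Given $(\theta,\Lambda,W)$, the variable $V$ is independent of $U$ and has a product law. Compare that law with the product of the laws of $V_j$ given $(\Lambda,W_j)$. This gives
$$I(\theta;V|\Gamma,W,U)\le I(\theta;V|\Lambda,W)\le\sum_jI(\theta;V_j|\Lambda,W_j).$$
Since $I(\theta;V|U)\le H(\Gamma)+H(W|\Gamma,U)+I(\theta;V|\Gamma,W,U)$, we obtain
$$\frac{I(\theta;V|U)}M\le\max_j\Big\{H(\Gamma_j)+C_1E\big[(2\Gamma_j)^K;R_j>B\big]\Big\}+(1+C_1)\rho^K+C_1(2B)^K\tau+o(1).$$

By Lemma 1, the nonnegative integer variable $\Gamma_j-B$ has mean tending to 0 as $B\to\infty$. Its entropy is at most that of a geometric variable with the same mean. So the term in braces tends to 0 uniformly. Choose $B$, and then $\rho$ and $\tau$, to make the right side less than the $\kappa$ of Lemma 4.

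That lemma bounds the contribution of the cells outside $\mathcal J_n$. The cells in $\mathcal J_n$ contribute at most $\tau\max_jER_j^r$, which is at most $\varepsilon$ for small $\tau$. □

We pass from priors to risk functions as follows. For fixed $n$, (A) shows that the risks of all $\mathcal T$-valued estimators are uniformly equicontinuous in $\theta$ for the uniform norm. The minimax theorem on a fine finite net then gives:

(7) Let $\varrho$ be uniformly continuous on $\Theta'\subset\Theta$, and let every prior $\pi$ on $\Theta'$ have Bayes risk at most $\int\varrho\,d\pi$. Then, for each $\varepsilon>0$, some estimator has risk at most $\varrho+\varepsilon$ throughout $\Theta'$.

THEOREM 1. *Let $f$ and $f'$ be locally equivalent models satisfying* (A), *and let $1\le r<\infty$. Let $\Theta_0$ be the set of $\theta\in\Theta$ for which both $f_\theta$ and $f'_\theta$ are probability densities; for two regression type problems, $\Theta_0=\Theta$.*

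*For every $\varepsilon>0$ there is $n_0$ with the following property. If $n\ge n_0$ and $T'$ is any estimator based on $n$ observations from $f'_\theta$, there is an estimator $T$ based on $\lceil(1+\varepsilon)n\rceil$ observations from $f_\theta$ such that*
$$E_\theta\|T-\theta\|_r^r\le E'_\theta\|T'-\theta\|_r^r+\varepsilon n^{-r\gamma}\qquad\text{for all }\theta\in\Theta_0.$$

PROOF. Since $\varepsilon$ is arbitrary, it suffices to prove the assertion for Poisson samples and all $\theta\in\Theta$. Take $Q=[0,1]^d$ and $\mathcal J_n$ empty. Let $V_j$ be the part over $C_j$ of a Poisson sample of size $n$ from $f'$.

Lemma 2 gives (i). On $k$ points of diameter at most $B$, the exponents in (1) for $N_j$ and $V_j$ differ by $n|C_j|\,o(\delta^K)=o(1)$, uniformly. So Le Cam's theorem gives (ii).

Proposition 1 applies to every sequence of priors, and hence uniformly over priors. Now use (7), with $\varrho$ equal to $2\varepsilon$ plus the normalized risk of $T'$. □

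COROLLARY 1. *Under the assumptions of Theorem 1, let $\Theta'$ be any nonempty subset of $\Theta_0$. Then $n^{r\gamma}\inf_T\sup_{\Theta'}E_\theta\|T-\theta\|_r^r$ has the same upper limit, and the same lower limit, in the two models.*

We next determine a class of models in which the Kullback information suffices. Write $f_t=f(x,\cdot,t)$ and
$$J(x;s,t)=\int(f_s-f_t)\log(f_s/f_t)\,d\mu.$$
In a regression type problem, $J$ is $g(x)$ times the sum of the two Kullback informations. Always $J\ge4h^2$. Consider the condition
$$J(x;s,t)-4h^2(x;s,t)=o(|s-t|^K)\quad\text{uniformly as }s-t\to0.\tag{N}$$

PROPOSITION 2. *Under* (A) *and* (N), *uniformly over $x$ and $\max|t_i-t_l|\le\eta$,*
$$G_z(x;t_1,\dots,t_k)=\tfrac12\sum_{i<l}z_iz_lJ(x;t_i,t_l)+o(\eta^K).$$
*Thus two such models are locally equivalent if their functions $J$ differ uniformly by $o(|s-t|^K)$.*

PROOF. The ratio of $(u-v)\log(u/v)$ to $(\sqrt u-\sqrt v)^2$ is at least 4. It is at least $4+c_\sigma$, with $c_\sigma>0$, when $|\sqrt u-\sqrt v|>\sigma\sqrt v$. By (N), the set where $|\sqrt{f_{t_i}}-\sqrt{f_{t_1}}|>\sigma\sqrt{f_{t_1}}$ therefore contributes $o(\eta^K)$ to $h^2(x;t_i,t_1)$.

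Off the union of these sets, Taylor's formula shows that the integrand of $G_z$ equals
$$(1+O(\sigma))\,2\sum_{i<l}z_iz_l\big(\sqrt{f_{t_i}}-\sqrt{f_{t_l}}\big)^2.$$
On the union, the integrand and this sum are both at most $C_\sigma\max_i(\sqrt{f_{t_i}}-\sqrt{f_{t_1}})^2$, whose integral there is $o(\eta^K)$. Let $\sigma\to0$ and use (N) again. □

**3. The exact constant. Examples.** We now assume that there are a continuous function $\lambda>0$ on $[0,1]^d\times\mathcal T$ and functions $\Psi_z$ such that, for each $k$ and $z$, as $\eta\downarrow0$,
$$\eta^{-K}G_z(x;t+\eta u_1,\dots,t+\eta u_k)\to\lambda(x,t)\Psi_z(u_1,\dots,u_k).\tag{B}$$
The convergence is to be uniform in $x$, $t$ and bounded $u$ for which the arguments lie in $\mathcal T$. The design density is a factor of $\lambda$. It follows from (B) that $\Psi_z$ is continuous, is positively homogeneous of degree $K$, and is unchanged when the same number is added to all the $u_i$.

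DEFINITION. For a cube $D\subset\mathbb R^d$, a number $w>0$ and finitely many continuous functions $\phi_i$ on $D$, let $\mathcal E(D,w)$ be the experiment with Hellinger transforms
$$\exp\Big(-w\int_D\Psi_z(\phi_1(x),\dots,\phi_k(x))\,dx\Big).$$

This experiment exists by Le Cam's theorem. Indeed, for fixed $x_*$ and an interior point $t_*$ of $\mathcal T$, it is the limit as $\eta\downarrow0$ of the Poisson processes on $D\times\mathcal Y$ with intensities
$$w\,\lambda(x_*,t_*)^{-1}\eta^{-K}f(x_*,y,t_*+\eta\phi_i(x)).\tag8$$
It factors over a partition of $D$. Also, $\mathcal E(D,w+w')$ is the product of $\mathcal E(D,w)$ and $\mathcal E(D,w')$, so a larger $w$ is more informative.

If $q$ is an integer, $S$ denotes a homogeneous polynomial of degree $q$, and $S_x\theta$ is the term of degree $q$ in the Taylor expansion of $\theta$ at $x$. This term exists almost everywhere, and $[\theta]=\operatorname{ess\,sup}_x[S_x\theta]$. If $q$ is not an integer, we set $S=S_x\theta=0$.

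DEFINITION. Let $\mathcal F$ be a set of $C^p$ functions with compact supports in the interior of $D$. Let $v$ run over the lattice of translations that tile $\mathbb R^d$ by $D$. The set $\mathcal F$ is *$(S,L')$-admissible* if
$$\sup\Big\{\Big[S+\sum_v\phi_v(\cdot-v)\Big]:\ \phi_v\in\mathcal F\cup\{0\}\Big\}<L'.$$
Let $A(S,L',w)$ be the supremum, over all $D$ and all priors with $(S,L')$-admissible support, of the Bayes risk in $\mathcal E(D,w)$ for the loss $|D|^{-1}\int_D|T-\phi|^r$. Put $A(S,L')=A(S,L',1)$ and
$$a(S)=\lim_{L'\downarrow1}A(S,L'),\qquad[S]\le1.$$

The function $a$ depends only on $\Psi,q,d$ and $r$. When $q$ is not an integer it is a single number. The substitution $\phi\mapsto cs^q\phi(\cdot/s)$ and the triangle inequality give, respectively,
$$A(cS,cL',w)=c^{r(1-K\gamma)}w^{-r\gamma}A(S,L'),\qquad A(S,L')\le A(S',L'+[S-S']).\tag9$$
Admissibility is an open condition on $S$. So $A(\cdot,L')$ is lower semicontinuous and $a$ is measurable. A prior on two points shows that $a(0)>0$. Finiteness is proved with Theorem 2.

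For a cube $Q$, let $\chi_Q$ be the rescaling to $Q$ of a fixed smooth function $\chi$, with $0\le\chi\le1$ and compact support in the open unit cube.

LEMMA 5. *Let $L=1$, $\theta_0\in\Theta$ and $\sigma>0$. There are $s_0>0$ and a set $E\subset(0,1)^d$ of measure at least $1-\sigma$ with the following property. For every $x_0\in E$ and every cube $Q\ni x_0$ of side $s\le s_0$, there are a function $m_Q$ and $\eta>0$ such that*
$$\{\chi_Q(\theta-m_Q):\ \theta\in\Theta,\ \|\theta-\theta_0\|_\infty\le\eta\}$$
*is $(S_{x_0}\theta_0,1+\sigma)$-admissible on $Q$.*

PROOF. We take $E$ at a positive distance from the boundary, and $s_0$ so small that $Q\subset(0,1)^d$. By compactness of $\Theta$, the difference $\theta-\theta_0$ is as small in $C^p$ as we wish when $\eta$ is small.

Let $q$ be an integer. Put $S=S_{x_0}\theta_0$, and let $m_Q$ be the Taylor polynomial of degree $q$ of $\theta_0$ at $x_0$. By the theorems of Rademacher and Egorov, we can choose $E$ so that on $Q$, uniformly in $x_0\in E$,
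$$\partial^\beta(\theta_0-m_Q)=o(s^{q-|\beta|}),\qquad|\beta|\le p.$$
For small $\eta$ the same bounds hold for $\theta-m_Q$. Leibniz's rule gives, almost everywhere on $Q$,
$$S+S_x\big(\chi_Q(\theta-m_Q)\big)=(1-\chi_Q(x))S+\chi_Q(x)S_x\theta+o(1).$$
The right side has seminorm at most $1+o(1)$. Since the seminorm of a tiling is the essential supremum of these quantities and $[S]$, the set is admissible for small $s_0$.

Now let $\alpha<1$. We average mollifications at separated scales, a device familiar from the theory of little Lipschitz spaces. Fix $Q$, a small $\rho>0$ and a large $k$, and put $u_0=1$. Given $u_{i-1}$, choose a mollification $m_i$ of $\theta_0$ within $\rho u_{i-1}^\alpha$ of $\theta_0$ in $C^p(Q)$. Then choose $u_i<u_{i-1}$ so that the Hölder quotients of $m_i$ at distances at most $u_i$ are at most $\rho$. Finally, choose $\eta$ so that $\|\theta-\theta_0\|_{C^p}\le\rho u_k^\alpha$.

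The quotients of $\theta-m_i$ on $Q$ are at most $1+\rho$ at distances up to $u_i$. They are at most $4\rho$ at distances from $u_{i-1}$ on, and at most 2 in between. A given distance is in between for at most one $i$. Hence $m_Q=k^{-1}\sum m_i$ satisfies, on $Q$,
$$[\theta-m_Q]\le1+\rho+1/k,\qquad\|\theta-m_Q\|_{C^p}\le2\rho.$$

By Leibniz's rule, multiplication by $\chi_Q$ increases the first bound by at most $C_Q\rho$. In a tiling, points in the supports of two different translates are a fixed distance apart, so their quotient is at most $C_Q\rho$. If only one of two points in different cubes lies in a support, move the other along the segment to the boundary of the first one's cube. This does not decrease the quotient. It remains to take $\rho$ and $1/k$ small. □

THEOREM 2. *Consider a regression type problem with i.i.d. design satisfying* (A) *and* (B), *and let $1\le r<\infty$. Put*
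$$\Phi(\theta)=L^{rd/(Kq+d)}\int_{[0,1]^d}a(S_x\theta/L)\,\lambda(x,\theta(x))^{-r\gamma}\,dx,\qquad C^*=\sup_{\theta\in\Theta}\Phi(\theta)^{1/r}.$$
*Then $0<C^*<\infty$, and*
$$\lim_nn^\gamma\inf_T\sup_{\theta\in\Theta}E_\theta\|T-\theta\|_r=\lim_nn^\gamma\inf_T\sup_{\theta\in\Theta}\big(E_\theta\|T-\theta\|_r^r\big)^{1/r}=C^*.$$
*Moreover,*
$$\lim_n\ \inf_T\sup_{\theta\in\Theta}P_\theta\big[\|T-\theta\|_r>Cn^{-\gamma}\big]=\begin{cases}1,&C<C^*,\\0,&C>C^*.\end{cases}$$

PROOF. Dividing the parameter by $L$ multiplies $\lambda$ by $L^K$, so we may assume $L=1$. Put $\ell=\delta^{-r}\|T-\theta\|_r^r$. A change of the sample size by a factor near 1 changes this normalization by a factor near 1. We may therefore work with Poisson samples.

*Part 1. The lower bound near $\theta_0$.* Fix $\theta_0\in\Theta$ and $\sigma>0$. Dilate the domain slightly and mollify. This gives a smooth $\theta_1\in\Theta$ with $\|\theta_1-\theta_0\|_\infty\le\sigma$, and with $[S_x\theta_1-S_x\theta_0]\le\sigma$ off a set of measure $\sigma$. Let $t_*$ be the midpoint of $\mathcal T$, and put
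$$c=(1+5\sigma)^{-1},\qquad\theta_2=t_*+c(\theta_1-t_*).$$
Partition $[0,1]^d$ into cubes $Q$ of side at most $\sigma$, on each of which $S_x\theta_1$ stays within $\sigma$ of its value $S_Q$ at the center. Let $w_Q=\max_Q\lambda(x,\theta_2(x))$.

For each $Q$, choose a cube $D_Q$ and a prior with $(cS_Q,c(1+3\sigma))$-admissible support. Let $a_Q$ be its Bayes risk per unit volume in $\mathcal E(D_Q,w_Q)$.

Put $b=\delta^{1/q}$. Cover $Q$ by the lattice translates of $bD_Q$, and keep those inside $Q$ at distance more than $\sqrt b$ from its boundary. Call these blocks. Define
$$\theta=\theta_2+\delta\sum_v\phi_v\big((\cdot-x_v)/b\big),$$
with one term for each block $x_v+bD_Q$. The $\phi_v$ are drawn independently from the chosen priors.

At distances at most $\sqrt b$, the Hölder quotients of $\theta$ are at most $c(1+4\sigma)+o(1)$, by admissibility. At greater distances they are at most $c+O(b^{\alpha/2})$. The range of $\theta_2$ is interior to $\mathcal T$. Thus $\theta\in\Theta$ for large $n$.

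By (1) and (B), the experiments on blocks tending to a point $x\in Q$ converge to $\mathcal E(D_Q,\lambda(x,\theta_2(x)))$. Their normalized Bayes risks per unit volume are therefore at least $a_Q-o(1)$, uniformly.

We may truncate $T$ to within a fixed multiple of $\delta$ of $\theta_2$, which makes the normalized block losses bounded. Given the data, these losses are independent, and their means are at least the posterior Bayes risks of the blocks. The posterior Bayes risks are themselves bounded and independent. Two applications of Chebyshev's inequality give, for every $\varepsilon>0$ and uniformly in $T$,
$$\Pr\Big[\ell\ge\sum_Q|Q|a_Q-\varepsilon\Big]\to1.\tag{10}$$

For constant $\theta_0$, (10) and Lemma 1 bound the possible values of $a_Q$. By (9), $A(0,3)$ is therefore finite, and it bounds $A(S,L')$ for $[S]\le1$ and $L'\le2$. Hence $0<C^*<\infty$.

For general $\theta_0$, choose $a_Q$ within $\sigma$ of its supremum, which is $c^{r(1-K\gamma)}w_Q^{-r\gamma}A(S_Q,1+3\sigma)$. By (9), $A(S_Q,1+3\sigma)\ge a(S_x\theta_0)$ for $x\in Q$ outside the exceptional set. So $\sum|Q|a_Q\ge\Phi(\theta_0)-o(1)$ as $\sigma\to0$. This proves all the lower bounds, using priors in arbitrarily small uniform neighborhoods of $\theta_0$.

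*Part 2. The upper bound near $\theta_0$.* Fix $\theta_0\in\Theta$ and $\varepsilon>0$. Let $C_1=C_2\max\lambda/\min\lambda$, and take $\tau$ from Proposition 1. Choose $\chi$ equal to 1 on a cube of volume greater than $1-\tau/2$.

Apply Lemma 5 with a small $\sigma$, and partition $[0,1]^d$ into cubes $Q$ of side $s\le s_0$. If $Q$ meets $E$, choose $x_Q\in Q\cap E$ so that
$$A_Q:=A(S_{x_Q}\theta_0,1+\sigma)$$
is within $\sigma$ of its infimum over $Q\cap E$. Take one $\eta$ that serves for all these cubes, and let
$$\Theta'=\{\theta\in\Theta:\|\theta-\theta_0\|_\infty\le\eta\},\qquad w_Q=\inf\{\lambda(x,\theta(x)):x\in Q,\ \theta\in\Theta'\}.$$

Fix a cube $Q$ meeting $E$ and any sequence of priors on $\Theta'$. Let the $V_j$ be independent observations from $\mathcal E(C_j,nw_Q)$ with parameter $\chi_Q(\theta-m_Q)$. Let $\mathcal J_n$ consist of the cells on which $\chi_Q$ is not identically 1. For large $n$ there are at most $\tau M$ of them.

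Condition (i) follows from Lemma 2, applied to (8), by passing to the limit.

To check (ii), consider cells $j\notin\mathcal J_n$ and points $\theta_1,\dots,\theta_k$ of bounded $\|\cdot\|_j$-diameter, all depending on $n$. Along a subsequence, the functions $(\theta_i-\theta_1)/\delta$, rescaled to the unit cube, converge uniformly. Also $\lambda(x,\theta_1(x))$ converges on the cells to some $w\ge w_Q$. Then $N_j$ converges to $\mathcal E([0,1]^d,w)$. By the invariance properties of $\Psi_z$, $V_j$ converges to $\mathcal E([0,1]^d,w_Q)$, with the same limit functions. The first experiment is at least as informative as the second, so (ii) holds.

Off $\mathcal J_n$, estimating $\theta$ is the same as estimating $\chi_Q(\theta-m_Q)$. Lemma 5 and (9) therefore give
$$\frac1M\sum_{j\notin\mathcal J_n}\mathcal R_j(V)\le\delta^{-r}A(S_{x_Q}\theta_0,1+\sigma,nw_Q)=w_Q^{-r\gamma}A_Q.$$
By Proposition 1 and (7), there is an estimator using only the data over $Q$ whose risk for $M^{-1}\sum\ell_j$ is at most $w_Q^{-r\gamma}A_Q+3\varepsilon$ throughout $\Theta'$. The cubes not meeting $E$ have total volume at most $\sigma$. On them we use Lemma 1.

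Next compute new estimators $\tilde\theta_j$ from an independent sample of size $\varepsilon n$. On each cell, truncate our estimator to $[\tilde\theta_j-B\delta,\tilde\theta_j+B\delta]$. This does not increase $\ell_j$ when $R_j\le B$, and it always gives $\ell_j\le(R_j+B)^r$. For a large $B=B(\varepsilon)$, the risk increases by at most $\varepsilon$.

The normalized losses on the cubes $Q$ are now independent and have second moments at most $C(\varepsilon)$. Hence $\operatorname{Var}_\theta\ell\le C(\varepsilon)s^d$. Also
$$E_\theta\ell\le\int A(S_x\theta_0,1+\sigma)\lambda(x,\theta_0(x))^{-r\gamma}dx+4\varepsilon+C(\varepsilon)\sigma+o(1),$$
where the last term tends to 0 with $s$ and $\eta$. The integral tends to $\Phi(\theta_0)$ as $\sigma\to0$, by dominated convergence. Choose $\sigma$, then $s$, then $\eta$. For large $n$ we obtain, from a sample of size $(1+3\varepsilon)n$,
$$\sup_{\theta\in\Theta'}E_\theta[\ell-\Phi(\theta_0)]_+\le6\varepsilon.\tag{11}$$

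*Part 3. The upper bound on $\Theta$.* Cover $\Theta$ by finitely many uniform balls with centers $\theta^{(i)}$ and radii $\eta_i/3$, where $\eta_i$ is the radius supplied by Part 2. From a further sample of size $\varepsilon n$, Lemma 1 gives an estimator within $\min\eta_i/3$ of $\theta$ in the uniform norm. The probability of failure is smaller than any power of $1/n$.

Select a center $\theta^{(i)}$ within $2\eta_i/3$ of this estimator, and use the corresponding estimator of Part 2. Since always $\ell\le C\delta^{-r}$, (11) gives
$$\sup_{\theta\in\Theta}E_\theta[\ell-(C^*)^r]_+\le6\varepsilon+o(1).$$
Letting $\varepsilon$ tend to 0 slowly, we obtain estimators based on $n$ observations for which the left side tends to 0. All the upper bounds follow. □

COROLLARY 2. *Under the assumptions of Theorem 2, suppose that $\lambda(x,t)=\lambda_1(x)\lambda_2(t)$, and that $q=1$ or $q$ is not an integer. Then*
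$$C^*=a(0)^{1/r}\,L^{d/(Kq+d)}\,(\min\lambda_2)^{-\gamma}\Big(\int\lambda_1^{-r\gamma}\Big)^{1/r}.$$

PROOF. It suffices to show that $a(S)\le a(0)$ when $q=1$, for then a constant function maximizes $\Phi$. Parts 1 and 2 above show that $\Phi$ is upper semicontinuous for the uniform norm. The reflection $x\mapsto-x$ gives $a(S)=a(-S)$. The functions $t_*+L\operatorname{dist}(S(x),k^{-1}\mathbb Z)$ have linear Taylor terms $\pm LS$ almost everywhere, and converge uniformly to $t_*$ as $k\to\infty$. Semicontinuity gives the inequality. □

In the examples, the design density $g$ is continuous and positive.

EXAMPLE 1. Take the Bernoulli, binomial, geometric, Poisson or exponential family, or the normal location or scale family, with $\mathcal T$ interior to the parameter set. Conditions (A) and (N) hold with $K=2$. By Proposition 2, (B) holds with $\lambda$ equal to $g(x)$ times the Fisher information, and
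$$\Psi_z(u)=\tfrac12\sum_{i<l}z_iz_l(u_i-u_l)^2.$$
All these problems share one function $a$.

Density estimation, with $\mathcal T\subset(0,\infty)$, is locally equivalent to the regression $Y\sim N(2\sqrt{\theta(X)},1)$ with uniform design. So Theorem 1 transfers $L_r$ risk functions between these two problems for every $q>0$ and every $d$.

EXAMPLE 2. Let the errors be additive, with density proportional to $\exp(-|y|^\nu)$, $0<\nu<1/2$. The log likelihood ratio is bounded by $|s-t|^\nu$, and dominated convergence gives $J\sim c_\nu g(x)|s-t|^{1+2\nu}$. Thus (A), (N) and (B) hold with $K=1+2\nu$ and
$$\Psi_z(u)=\tfrac12\sum_{i<l}z_iz_l|u_i-u_l|^K.$$
This is the fractional Brownian limit of Ibragimov and Khas'minskii (1981).

EXAMPLE 3. For the density $e^{t-y}$, $y>t$, we have $K=1$, $\lambda=g(x)$ and $\Psi_z(u)=\max u_i-\sum z_iu_i$. For the uniform law on $(0,t)$, with $\mathcal T\subset(0,\infty)$, we have $K=1$, $\lambda=g(x)/t$ and $\Psi_z(u)=\sum z_iu_i-\min u_i$. In both families one of the two Kullback informations is infinite, but Theorem 2 applies.

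Additive gamma errors of shape $K$ satisfy (A) and (B) for every $0<K<2$. By dominated convergence, $\lambda=g(x)/\Gamma(K)$ and
$$\Psi_z(u)=\int\Big[\sum z_i\,\varphi(y-u_i)-\prod\varphi(y-u_i)^{z_i}\Big]dy,\qquad\varphi(y)=y^{K-1}1_{\{y>0\}}.$$

EXAMPLE 4. Without (N), the Kullback information does not determine $C^*$. Let $g=1$, $\mathcal T=[0,1/4]$ and $1/2\le u<1$, and put
$$\omega=\Big(2u\log\frac{1+u}{1-u}\Big)^{-1}<1.$$
With probability $1-\omega$, let $Y$ be a fixed symbol. Otherwise let $Y$ have density $1+u$ on $[t,t+1/2]$ and $1-u$ on the rest of $[0,1]$.

For every $u$, the Kullback information is exactly $|s-t|$, and (A) and (B) hold with $K=1$ and $\lambda=1$. However, $h^2\le4\omega|s-t|$. A fixed prior on two points therefore has Bayes risk in $\mathcal E(D,1/\omega)$ bounded away from 0, uniformly in $u$. By (9), $C^*\ge c\,\omega^{-\gamma}$, which tends to infinity as $u\to1$.

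REMARK. The proofs use that the loss is an average over cells, that the design is random and that the model is known. They give no result for $r=\infty$, for fixed designs or for an unknown error law.
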